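# Time-varying social influence networks with prejudiced agents: which lower bounds on the weights guarantee stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov, Tempo, Cao and Friedkin (2017) proved that the time-varying Friedkin–Johnsen model is stable if, infinitely often, uniformly prejudiced agents reach the whole group along uniformly strong arcs in a bounded number of steps. This hypothesis consists of lower bounds on the influence weights and on the agents' attachments to their prejudices. We characterize all such bounds that guarantee stability. For arbitrary time-varying bounds, every model obeying them is stable if and only if the cost of covering the time axis by intervals, priced by the weights of guaranteed walks, tends to infinity. For $n$ agents, this cost determines the logarithm of the worst-case decay on every horizon up to a factor of order $n$, and this order cannot be improved. As a consequence, a given model is stable under all sufficiently small perturbations if and only if an explicit series diverges for some value of its parameter. We also replace the convergence speed estimate of the same authors by the best possible one.

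## 1. Introduction

The Friedkin–Johnsen (FJ) model (Friedkin and Johnsen, 1999) combines the repeated averaging of opinions (DeGroot, 1974) with individuals' attachments to their prejudices. The model is stable when the group eventually forgets its initial opinions. In a static network this happens exactly when each agent is prejudiced or is influenced, possibly indirectly, by a prejudiced agent (Parsegov et al., 2017).

For time-varying networks, Proskurnikov et al. (2017) obtained a sufficient condition that needs neither self-confidence nor reciprocity of the agents. It requires infinitely many time windows of bounded length, in each of which the prejudices reach everybody through uniformly positive weights. Abedinzadeh and Akyol (2025) developed this condition in the language of temporal graphs, with windows of different lengths and with robustness results. Slowly growing windows had been treated, under positivity assumptions on the self-weights, by Lorenz (2007) and Safavi and Khan (2014). These conditions are only sufficient. In the tradition of Hajnal (1958), they are proved by multiplying the contraction factors of disjoint windows. Necessary and sufficient conditions for the related consensus problem are known under balance assumptions on the weights (Touri and Nedić, 2012; Hendrickx and Tsitsiklis, 2013; Bolouki and Malhamé, 2016), which social influence need not satisfy.

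In this paper, we find the weakest hypothesis of the kind used by Proskurnikov et al. (2017). Each influence weight and each attachment to a prejudice may have its own lower bound at each stage, and the weights are otherwise free. Our main result, Theorem 2, gives a necessary and sufficient condition for these bounds to guarantee stability, together with a two-sided estimate of the worst-case decay. No assumption is imposed on the bounds.

When the bounds leave comparable parts of the agents' weights unspecified, the criterion becomes, under mild non-degeneracy conditions, the divergence of one series (Theorem 3). The condition of Proskurnikov et al. (2017) says precisely that the terms of such a series do not tend to zero. We derive exact criteria for the robust stability of a single model and for stability guaranteed by a sequence of graphs. We also find the sharp form of their convergence speed estimate (Theorem 1).

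## 2. Preliminaries and notation

Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, and $I$ is the identity matrix. We use the norm $\|x\|=\max_i|x_i|$ and the induced matrix norm, so that $\|A\|=\|A\mathbf 1\|$ for $A\ge0$. The spectral radius of $A$ is $\rho(A)$. A matrix $A\ge 0$ is *substochastic* if $A\mathbf 1\le\mathbf 1$ and *stochastic* if $A\mathbf 1=\mathbf 1$. The *deficiency* of its $i$th row is $1-\sum_ja_{ij}$.

We write $[t:k]=\{t,\dots,k\}$ and $a_+=\max\{a,0\}$. An arc from $i$ to $j$ is denoted by $i\mapsto j$. An empty product is the identity, and the minimum of an empty set is $\infty$.

## 3. The Friedkin–Johnsen model

The time-varying FJ (TVFJ) model of $n$ agents is
$$x(k+1)=\Lambda(k)W(k)x(k)+[I-\Lambda(k)]u,\qquad k=0,1,\dots\tag{1}$$
Here $x(k)$ is the vector of opinions and $u$ is the vector of prejudices. The matrix $W(k)$ of influence weights is stochastic, and the diagonal matrix $\Lambda(k)$ holds the susceptibilities $\lambda_{ii}(k)\in[0,1]$. We say that *stage* $k$ leads from *instant* $k$ to instant $k+1$. The model is *stable* if
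$$P(N)=\Lambda(N-1)W(N-1)\cdots\Lambda(0)W(0)\to0\quad\text{as }N\to\infty .$$
Stability from a later initial instant is examined by shifting the time index.

Let $\delta,\varepsilon\in(0,1]$ and $S^\delta(k)=\{i:\lambda_{ii}(k)\le1-\delta\}$.

**Definition 1.** The stages $m,\dots,m+s$ form a *$(\delta,\varepsilon,s)$-chain* if $J_s=[1:n]$, where $J_0=S^\delta(m)$ and
$$J_l=S^\delta(m+l)\cup\{i:\ w_{ij}(m+l)\ge\varepsilon\text{ for some }j\in J_{l-1}\}.$$
A static model $(\Lambda,W)$ belongs to the class $\mathbf{FJ}[\delta,\varepsilon,s]$ if $s+1$ of its stages form such a chain.

Proskurnikov et al. (2017) introduced these notions and proved the following.

**(A)** A TVFJ model is stable if it has infinitely many $(\delta,\varepsilon,s)$-chains for some fixed $\delta,\varepsilon,s$.

**(B)** Every model in $\mathbf{FJ}[\delta,\varepsilon,s]$ satisfies $\rho(\Lambda W)\le\rho_*=(1-\delta\varepsilon^s)^{1/(s+1)}$.

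We sharpen (B) in Section 4 and (A) in Section 5.

## 4. Schur stable FJ models: the exact convergence speed

Let $\delta,\varepsilon\in(0,1)$ and $s\ge1$, and consider the equation
$$\rho^{s+1}=(1-\varepsilon)\sum_{l=0}^{s-1}\varepsilon^l\rho^{s-l}+(1-\delta)\varepsilon^s .\tag{2}$$
After division by $\rho^{s+1}$, its right-hand side decreases strictly from $\infty$ on $\rho>0$ and equals $1-\delta\varepsilon^s$ at $\rho=1$. Hence (2) has a unique positive root $\rho_0$, and $\rho_0<1$.

**Theorem 1.** *If any $s+1$ consecutive stages of (1) form a $(\delta,\varepsilon,s)$-chain, then $\|P(N)\|\le\rho_0^{N-s}$ for all $N$. In particular, $\rho(\Lambda W)\le\rho_0$ on the class $\mathbf{FJ}[\delta,\varepsilon,s]$, and equality holds for some model with $s+1$ agents. Moreover, $\rho_0<\rho_*$ and $1-\rho_0\ge(1-\varepsilon)\delta\varepsilon^s$.*

For small $\delta\varepsilon^s$ one has $1-\rho_*\approx\delta\varepsilon^s/(s+1)$. Thus, for fixed $\varepsilon$, the guaranteed spectral gap grows by a factor of order $s$.

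## 5. Time-varying FJ model

### 5.1 The stability criterion

Fix arbitrary substochastic matrices $E(k)=(\varepsilon_{ij}(k))$ and vectors $\delta(k)\in[0,1]^n$, $k\ge0$. We call them the *bounds*.

**Definition 2.** The class $\mathfrak F$ consists of all models (1) such that
$$w_{ij}(k)\ge\varepsilon_{ij}(k),\qquad 1-\lambda_{ii}(k)\ge\delta_i(k)\qquad\forall i,j,k .$$
Its *worst-case decay* is $M(N)=\sup_{\mathfrak F}\|P(N)\|$.

As in Definition 1, an arc with zero bound may still carry weight.

Put $B(k)=[I-\operatorname{diag}\delta(k)]E(k)$ and define
$$h(0)=0,\qquad h(k+1)=B(k)h(k)+\delta(k),\qquad g(k)=\min_ih_i(k).\tag{3}$$
The number $h_i(k)\in[0,1]$ is the total weight of the guaranteed walks that lead from agent $i$, backwards in time from instant $k$, to a prejudice. It follows from (3) that
$$h_i(k+1)\ge\max\Big\{\delta_i(k),\ \sum_j\varepsilon_{ij}(k)h_j(k)\Big\}.\tag{4}$$
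The guaranteed walks that go back from instant $k$ to instant $t$, and do not continue to a prejudice, are described by the vector
$$r(t,k)=B(k-1)\cdots B(t)\,[\mathbf 1-h(t)],\qquad1\le t\le k .$$

**Definition 3.** The *price* of the interval $[t:k]$ is
$$p(t,k)=\min_i\ \ln\Big(1+\frac{h_i(k)}{r_i(t,k)}\Big),$$
where a fraction with zero denominator equals $\infty$. The *covering cost* $C(N)$ is the least total price of a family of intervals whose union is $[1:N]$.

An interval is cheap if some agent is much more likely to draw on opinions held before this interval than on a prejudice.

**Theorem 2.** *For arbitrary bounds and all $N\ge1$,*
$$\exp\big(-C(N)\big)\le M(N)\le\exp\Big(-\frac{C(N)}{288\,n}\Big).\tag{5}$$
*All models in $\mathfrak F$ are stable if and only if $C(N)\to\infty$.*

*The order $n$ in (5) is optimal: for each $n\ge2$ there are bounds and a horizon $N$ such that $0<C(N)<\infty$ and $M(N)\ge\exp(-96\,C(N)/n)$.*

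Necessity here refers to the class: if $C(N)\not\to\infty$, some model obeying the bounds is unstable. Hence no theorem that uses only lower bounds can have a weaker hypothesis. The criterion is informative when the weights are partly unknown. For the exact bounds $E(k)=W(k)$, $\delta_i(k)=1-\lambda_{ii}(k)$, one has $C(N)=-\ln\|P(N)\|$, and it reduces to the definition of stability.

### 5.2 A series test

Let $\gamma(k)$ and $\Gamma(k)$ be the smallest and the largest row deficiency of $E(k)$. They measure how much of an agent's weight is left unspecified. If $g(k)=1$ for some $k$, then $P(k)=0$ throughout $\mathfrak F$ (see (10) below), and the second statement of the next theorem excludes this trivial case.

**Theorem 3.**

1. *For arbitrary bounds, $M(N)\le\exp\big(-\sum_{k<N}\gamma(k)g(k)\big)$.*
2. *If $g(k)<1$ for all $k$, $\sum_k\Gamma(k)=\infty$ and $\sum_k\Gamma(k)g(k)<\infty$, then $\mathfrak F$ contains an unstable model.*

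*In particular, suppose that $g(k)<1$ and $\Gamma(k)\le\mathrm{const}\cdot\gamma(k)$ for all $k$, and that $\sum_k\gamma(k)=\infty$. Then all models in $\mathfrak F$ are stable if and only if*
$$\sum_k\gamma(k)g(k)=\infty.\tag{6}$$
*When $\inf_k\gamma(k)>0$, condition (6) reads $\sum_kg(k)=\infty$.*

To test a given model, one may choose any bounds that it obeys. One such choice shows how (6) relates to (A).

**Lemma 1.** *For a model (1) and $\theta\in(0,1)$, put $E(k)=\theta W(k)$ and $\delta_i(k)=1-\lambda_{ii}(k)$. The hypothesis of (A) holds if and only if $g(k)\not\to0$.*

Thus (A) requires that the terms $g(k)$ do not vanish, whereas divergence of their sum is enough.

Condition (6) also contains the test $\sum_q\delta_q\varepsilon_q^{s_q}=\infty$ for disjoint $(\delta_q,\varepsilon_q,s_q)$-chains, which is what the multiplication of their contraction factors yields. To see this, take $\delta_i(k)=1-\lambda_{ii}(k)$, put $E(k)=0$ at the stage that follows each chain, and put $E(k)=W(k)$ elsewhere. At the stage following the $q$th chain we have $\gamma=1$, and $g\ge\delta_q\varepsilon_q^{s_q}$ by (4). The following example shows that the inclusion is strict.

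**Example 1.** Let $n=2$. Split the stages into blocks $m=3,4,\dots$, and number the stages within block $m$ by $j=0,\dots,\ell_m$, where $\ell_m=\lceil\log_2(m\ln^2m)\rceil$. For $j=0$ let $\Lambda=\operatorname{diag}(1/2,1)$ and $w_{12}=w_{22}=1$. For $j\ge1$ let $\Lambda=I$, $w_{11}=1/2$ and $w_{21}=2^{j-\ell_m-1}$.

Obtain $E(k)$ from $W(k)$ by replacing the second column with zeros, and put $\delta_i=1-\lambda_{ii}$. After stage $j\ge1$ of block $m$ we have $h=(2^{-j-1},2^{-\ell_m-1})^\top$. Since $\gamma\ge1/2$ and $\sum_kg(k)=\sum_m\ell_m2^{-\ell_m-1}=\infty$, the model is stable.

On the other hand, any $(\delta,\varepsilon,s)$-chain contains a walk from agent 2 to the prejudice at stage $0$ of some block $m$. This walk uses the arc $2\mapsto1$ for the last time at some stage $j$ of that block. Hence
$$\delta\varepsilon^s\le2^{j-\ell_m-1}\cdot2^{1-j}\cdot2^{-1}=2^{-\ell_m-1}.$$
As $\sum_m2^{-\ell_m}<\infty$, every family of disjoint chains has $\sum_q\delta_q\varepsilon_q^{s_q}<\infty$.

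When the deficiencies are not comparable, neither series in Theorem 3 gives an exact test, and Theorem 2 is needed.

**Example 2.** Let $n=2$, $E(k)=\operatorname{diag}(1,0)$ and $0<\delta_i(k)<1$. Put $D_i(k)=-\sum_{l<k}\ln(1-\delta_i(l))$. Then $p(t,k)=D_1(k)$ for $t<k$, and $p(k,k)=\min\{D_1(k),D_2(k)-D_2(k-1)\}$. Therefore
$$C(N)=\min_{0\le k\le N}\,[D_1(k)+D_2(N)-D_2(k)].$$
Stability is guaranteed exactly when both $\sum_k\delta_1(k)$ and $\sum_k\delta_2(k)$ diverge. Here $\sum_k\gamma(k)g(k)=0$ always, while $\sum_k\Gamma(k)g(k)$ diverges whenever $\sum_k\delta_2(k)$ does.

### 5.3 Robust stability and a graph criterion

Call a model (1) *robustly stable* if there is $\eta>0$ such that every TVFJ model whose entries $w_{ij}(k),\lambda_{ii}(k)$ differ from the given ones by at most $\eta$, at all stages, is stable. The hypothesis of (A) implies robust stability, since a $(\delta,\varepsilon,s)$-chain remains a $(\delta/2,\varepsilon/2,s)$-chain after a small perturbation. We can now describe all robustly stable models.

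**Corollary 1.** *A TVFJ model is robustly stable if and only if, for some $\eta\in(0,1/n]$, the sequence (3) computed from*
$$\varepsilon_{ij}(k)=(w_{ij}(k)-\eta)_+,\qquad\delta_i(k)=(1-\lambda_{ii}(k)-\eta)_+$$
*satisfies $\sum_kg(k)=\infty$.*

Suppose next that only a sequence of directed graphs $\mathcal G(k)$ and sets $S(k)\subseteq[1:n]$ is given. For $\delta\in(0,1)$ and $\varepsilon\in(0,1/n)$, let $\mathfrak F_{\delta,\varepsilon}$ be the class with $\varepsilon_{ij}(k)=\varepsilon$ on the arcs of $\mathcal G(k)$, with $\delta_i(k)=\delta$ on $S(k)$, and with all other bounds zero. Put $s_i(0)=\infty$ and
$$s_i(k+1)=\begin{cases}0,&i\in S(k),\\ 1+\min\{s_j(k):\ i\mapsto j\text{ in }\mathcal G(k)\},&i\notin S(k).\end{cases}$$
Then $s(k)=\max_is_i(k)$ is the parameter $s$ of the shortest guaranteed chain that ends at instant $k$. Let $K_s\le\infty$ be the number of instants $k$ with $s(k)\le s$.

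**Corollary 2.** *All models in all the classes $\mathfrak F_{\delta,\varepsilon}$ are stable if and only if $\sup_{s\ge1}K_s^{1/s}=\infty$.*

In these terms, (A) asks that $K_s=\infty$ for some $s$. The exact requirement is that $K_s$ has no exponential upper bound.

The mere recurrence of chains is not enough, as is familiar for consensus algorithms (Moreau, 2005). For instance, take $n=2$ and blocks $m=1,2,\dots$ of $m+1$ stages. The first stage of a block has $S=\{1\}$ and no arcs. The other stages have $S=\emptyset$ and the loop $1\mapsto1$, and the last one also has the arc $2\mapsto1$. Every block is a chain, but $K_s=s$, so stability is not guaranteed. For this reason Theorem 1 of Abedinzadeh and Akyol (2025) must be read with a restriction on the window lengths that makes the product in its proof vanish.

## 6. Proofs

### 6.1 Proof of Theorem 1

Write $\rho=\rho_0$, and put $z_0=(1-\delta)/\rho$ and $z_l=(1-\varepsilon+\varepsilon z_{l-1})/\rho$. Equation (2) says that $z_s=1$. Since $z_l>1$ would imply $z_{l+1}>1$, all of $z_0,\dots,z_s$ are at most 1. The recursion then gives $z_0\le z_1\le\dots\le z_s$.

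Let $\xi(k)=P(k)\mathbf 1$. We prove $\|\xi(N)\|\le\rho^{N-s}$ by induction on $N$, the case $N\le s$ being trivial. For $N>s$, consider the chain that starts at stage $m=N-s-1$. We claim that
$$\xi_i(m+l+1)\le z_l\,\rho^{m+l+1-s}\qquad\text{for }i\in J_l,\ 0\le l\le s.$$
If $i\in S^\delta(m+l)$, the left-hand side is at most $(1-\delta)\rho^{m+l-s}=z_0\rho^{m+l+1-s}$. Otherwise $w_{ij}(m+l)\ge\varepsilon$ for some $j\in J_{l-1}$, and the claim for $l-1$ bounds the left-hand side by $(1-\varepsilon+\varepsilon z_{l-1})\rho^{m+l-s}$. This proves the claim, and its case $l=s$ completes the induction. For static models, Gelfand's formula gives $\rho(\Lambda W)\le\rho$.

To attain the bound, index the agents by $0,\dots,s$. Let $\lambda_{00}=1-\delta$ and $w_{0s}=1$. For $l\ge1$ let $\lambda_{ll}=1$, $w_{l,l-1}=\varepsilon$ and $w_{ls}=1-\varepsilon$. This model belongs to $\mathbf{FJ}[\delta,\varepsilon,s]$, and $\Lambda Wz=\rho z$.

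Finally, (2) and $\rho<1$ give $\rho^{s+1}<1-\delta\varepsilon^s$, that is, $\rho<\rho_*$. Equation (2) can also be written as
$$(1-\rho)\sum_{l=0}^s\varepsilon^l\rho^{s-l}=\delta\varepsilon^s ,$$
and the sum is at most $1/(1-\varepsilon)$. $\blacksquare$

### 6.2 Proof of Theorem 2

We first identify the worst model, by the dynamic programming argument that is standard for sets of Markov chains (cf. Hartfiel, 1998). Let $c(k)=\mathbf 1-\delta(k)-B(k)\mathbf 1\ge0$ and
$$y(0)=\mathbf 1,\qquad y(k+1)=B(k)y(k)+\|y(k)\|\,c(k).\tag{7}$$
Let $i_*(k)$ be an index of a maximal entry of $y(k)$. The *extremal model* has $\lambda_{ii}(k)=1-\delta_i(k)$, and its matrix $W(k)$ is obtained from $E(k)$ by adding the deficiency of each row to the entry in column $i_*(k)$.

**Lemma 2.** *Every model in $\mathfrak F$ satisfies $P(k)\mathbf 1\le y(k)$ for all $k$, with equality for the extremal model. Hence $M(k)=\|y(k)\|$, this sequence is non-increasing, and all models in $\mathfrak F$ are stable if and only if $M(k)\to0$.*

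*Proof.* For $y\ge0$ we have $Wy=Ey+(W-E)y\le Ey+\|y\|(\mathbf 1-E\mathbf 1)$. Multiply by $\Lambda\le I-\operatorname{diag}\delta$ and use induction on $k$. For the extremal model all these inequalities are equalities. Its norms $\|P(k)\|$ do not increase because the factors are substochastic. $\blacksquare$

The recursion (7) describes a random walk that goes backwards in time. From position $i$ at instant $k\ge1$, the walker

- makes a *regular step* to $(j,k-1)$ with probability $b_{ij}(k-1)$;
- *jumps* to $(i_*(k-1),k-1)$ with probability $c_i(k-1)$;
- is *killed* with probability $\delta_i(k-1)$.

The type of each step is recorded, and the walk stops at instant 0. Denote the law of the walk started at $(i,k)$ by $\mathbb P_{i,k}$. By (7), this walk reaches instant 0 with probability $y_i(k)$.

The first *run* of the walk lasts until the walker lands from a jump, reaches instant 0, or is killed. Let $\tau$ be the instant at which this run ends, with $\tau=\infty$ if the walker is killed during it. For $1\le t\le k$ we have
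$$\mathbb P_{i,k}(\tau=\infty)=h_i(k),\qquad\mathbb P_{i,k}(\tau<t)=r_i(t,k),\tag{8}$$
$$y_i(k)=\sum_{l<k}\mathbb P_{i,k}(\tau=l)\,M(l).\tag{9}$$
Indeed, the first probability in (8) obeys the recursion (3). The event $\tau<t$ means that the first $k-t$ steps are regular and that the walker is not killed in the rest of the run. Formula (9) holds because a run that ends at instant $l$ leaves the walker at a maximal entry of $y(l)$. In particular, $y(k)\le\mathbf 1-h(k)$, so
$$M(k)\le1-g(k).\tag{10}$$

**The lower estimate in (5).** Write $h=h_i(k)$ and $r=r_i(t,k)$. By (8), (9) and the monotonicity of $M$,
$$M(k)\ge y_i(k)\ge rM(t-1)+(1-h-r)M(k).$$
Thus $(h+r)M(k)\ge rM(t-1)$ for each $i$, which gives $M(k)\ge e^{-p(t,k)}M(t-1)$. Consequently $M(j)\ge e^{-p(t,k)}M(t-1)$ for all $j\in[t:k]$.

Given a cover of $[1:N]$, apply this to $j=N$ and an interval $[t:k]$ that contains it. Then apply it to $j=t-1$, and continue until $M(0)=1$ is reached. The left endpoints decrease, so no interval is used twice. Hence $M(N)\ge e^{-C(N)}$.

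**The upper estimate in (5).** The proof combines Doob's transform with the covering argument from the Hardy–Littlewood maximal inequality.

We may assume that $M(N)>0$. Put $L(k)=-\ln M(k)$ for $k\le N$. By (10), the prices $p(k,k)=-\ln(1-g(k))$ are finite for $k\le N$. Let $F(j)$ be the least total price of a family of subintervals of $[1:N]$ whose union contains $[1:j]$. Then $F$ is finite and non-decreasing, $F(0)=0$, and
$$F(k)-F(t-1)\le p(t,k),\qquad1\le t\le k\le N.\tag{11}$$
Let $T=F(N)=C(N)$. We must show that $T\le288\,nL(N)$, and may assume that $T>0$.

Let $\mathbb Q$ be the law of the walk from $(i_*(N),N)$ conditioned to reach instant 0. Under $\mathbb Q$ the walk is again Markov: the probability of each step from $(i,k)$ to $(j,k-1)$, of either type, is multiplied by $y_j(k-1)/y_i(k)$.

Call $N$, $0$ and the landing instants of all jumps *renewals*, and let $\mu_k$ be the $\mathbb Q$-probability that $k$ is a renewal. At a renewal $k\ge1$ the walker is at $i_*(k)$, and the next renewal $\tau<k$ has the law
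$$\mathbb Q_k(\tau=l)=\mathbb P_{i_*(k),k}(\tau=l)\,M(l)/M(k).\tag{12}$$
Let $v_k$ be the mean of $L(k)-L(\tau)\ge0$ under $\mathbb Q_k$. The increments of $L$ between consecutive renewals add up to $L(N)$ on every trajectory, so
$$\sum_{k=1}^N\mu_kv_k=L(N).\tag{13}$$

*Step 1: long runs are rare.* We show that
$$\mathbb Q_k\big(F(k)-F(\tau)\ge a\big)\le2v_k/a\qquad\text{for all }a>0,\ k\in[1:N].\tag{14}$$
Denote this probability by $\pi$ and suppose that $\pi>0$. Let $t\in[1:k]$ be maximal with $F(k)-F(t-1)\ge a$. The event in (14) is then $\{\tau<t\}$. Put $i=i_*(k)$ and $Y=L(k)-L(\tau)$, and take expectations under $\mathbb Q_k$. Formulas (8), (12) and Jensen's inequality give
$$h_i(k)=1-\mathbb Ee^{-Y}\le v_k,\qquad r_i(t,k)=\mathbb E[e^{-Y};\tau<t]\ge\pi e^{-v_k/\pi}.$$
With $\omega=v_k/\pi$, inequality (11) yields $e^a\le e^{p(t,k)}\le1+\omega e^\omega\le e^{2\omega}$. This proves (14).

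*Step 2: many points lie close to the start of a long run.* Take $z\in(0,T)$ that is not a value of $F$, and let $k$ satisfy $F(k-1)<z<F(k)$. Let $\sigma^+$ be the least renewal that is at least $k$, and let $\sigma^-$ be the greatest renewal below $k$. Put
$$\alpha_z=F(\sigma^+)-z>0,\qquad\beta_z=z-F(\sigma^-)>0,\qquad f(z)=\mathbb Q(\alpha_z\le\beta_z).$$
On each trajectory, the values of $F$ at the renewals cut $[0,T]$ into segments, and $\alpha_z\le\beta_z$ holds exactly on the right half of each segment. The piecewise constant function $f\le1$ therefore has integral $T/2$. It follows that the set $Z=\{z:f(z)\ge1/3\}$ has Lebesgue measure
$$|Z|\ge T/4.\tag{15}$$

Fix $z\in Z$. Let $q_j$ be the $\mathbb Q$-probability that the walker is at $j$ at instant $k$. For $q_j>0$, let $f_j$ be the conditional probability of $\alpha_z\le\beta_z$ given this position. By Jensen's inequality, $\sum_jq_jf_j^2\ge f(z)^2\ge1/9$. So $q_jf_j^2\ge1/(9n)$ for some $j$, and we condition on this position.

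The variable $\alpha_z$ is determined by the steps up to the arrival at instant $k$, and $\beta_z$ by the subsequent steps. By the Markov property they are conditionally independent. Let $a=a(z)>0$ be the least number for which $\alpha_z\le a$ has conditional probability at least $f_j/2$. Then $\alpha_z<a$ has conditional probability less than $f_j/2$. Hence the event $a\le\alpha_z\le\beta_z$, and with it the event $\beta_z\ge a$, has conditional probability at least $f_j/2$. By independence,
$$\mathbb Q(\alpha_z\le a\le\beta_z)\ge q_jf_j^2/4\ge1/(36n).$$
On this event the renewal $l=\sigma^+$ satisfies $z<F(l)\le z+a$, and the next renewal $\sigma^-$ satisfies $F(l)-F(\sigma^-)\ge a$. Summing (14) over such $l$ with the weights $\mu_l$, we obtain
$$a(z)\le72\,n\sum_{l:\ z<F(l)\le z+a(z)}\mu_lv_l .\tag{16}$$

*Step 3: covering.* Let $Z'\subseteq Z$ be compact and non-empty. Put $z_1=\min Z'$, and let $z_{m+1}$ be the least point of $Z'$ that is at least $z_m+a(z_m)$, as long as one exists. The intervals $(z_m,z_m+a(z_m)]$ are disjoint. By (16) each contains a value of $F$, so the process stops. Their closures cover $Z'$, and (13) and (16) give
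$$|Z'|\le\sum_ma(z_m)\le72\,nL(N).$$
Taking the supremum over $Z'$ and using (15), we get $T\le288\,nL(N)$.

This proves (5). The stability criterion follows from (5) and Lemma 2.

**Optimality of the order $n$.** Put $H=2^{n+1}$, $N=2H$ and $\delta=1/48$. Call agent $j$ *active* at stage $k$ if $k\equiv2^{j-1}\pmod{2^j}$. The non-zero bounds are:

- $\varepsilon_{jj}(k)=1$ if $j$ is inactive;
- $\varepsilon_{j,j+1}(k)=1/2$ if $j<n$ is active;
- $\delta_n(k)=\delta$ if $n$ is active.

Extend this schedule periodically to negative stages, and let runs continue past instant 0. A run that starts at agent $j$ reaches agent $l\ge j$ with probability $2^{j-l}$, and it makes at most $2^l$ steps from that agent. Hence a run whose last step is made from agent $l$ has fewer than $2^{l+1}\le H$ steps.

Let $k>H$, so that a run from instant $k$ ends before instant 0, and put $a=k-t+1$. Then $h_j(k)=2^{j-n}\delta$. The event $\tau<t$ requires at least $a$ steps, so the run must reach an agent $l$ with $2^{l+1}>a$. Thus $r_j(t,k)\le2^{j+1}/a$, and $r_j(t,k)=0$ if $a\ge H$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, we get $p(t,k)\ge\delta a/(2H)$. In any cover of $[1:N]$, the intervals with $k>H$ have total length at least $H$. Therefore $C(N)\ge\delta/2=1/96$.

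Now take the model in $\mathfrak F$ that has $\lambda_{ii}=1-\delta_i$ and gives all unspecified weight to agent 1. The first entry of $P(N)\mathbf 1$ is the survival probability of a walker who starts at $(1,N)$ and always jumps to agent 1. For the purpose of counting, let a killed walker also restart from agent 1. Let $R$ be the number of runs that start at positive instants. These runs have at most $N+H=3H$ steps in total.

A run enters agent $l\ge2$ at a stage congruent to $2^{l-2}$ modulo $2^{l-1}$ and leaves it at a stage divisible by $2^{l-1}$. So it makes at least $2^{l-2}$ steps from agent $l$, which is also true for $l=1$. Given the past, each run therefore has mean length at least $\sum_{l=1}^n2^{1-l}2^{l-2}=n/2$, and it ends in killing with probability $2^{1-n}\delta$.

Whether a run is counted is known at its start, so summing conditional means gives $(n/2)\,\mathbb ER\le3H$. The probability of any killing is at most $2^{1-n}\delta\,\mathbb ER\le1/(2n)$. Consequently
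$$M(N)\ge1-\frac1{2n}\ge e^{-1/n}\ge e^{-96C(N)/n},$$
and $C(N)<\infty$ by (5). $\blacksquare$

### 6.3 Proof of Theorem 3

*Statement 1.* We may assume that $M(N)>0$. Put
$$\nu(k)=1-\frac{M(k+1)}{M(k)},\qquad\tilde y(k)=\frac{y(k)}{M(k)},\qquad\zeta(k)=\tilde y(k)+h(k)-\mathbf 1 .$$
Equations (7) and (3) can be written as
$$(1-\nu(k))\,\tilde y(k+1)=B(k)\tilde y(k)+c(k),\qquad\mathbf 1-h(k+1)=B(k)[\mathbf 1-h(k)]+c(k).$$
Subtraction gives $\zeta(k+1)=B(k)\zeta(k)+\nu(k)\tilde y(k+1)$, and so
$$\|\zeta(k+1)\|\le(1-\gamma(k))\|\zeta(k)\|+\nu(k).$$
Summing over $k<N$ and using $\zeta(0)=0$, we get
$$\sum_{k<N}\gamma(k)\|\zeta(k)\|\le\sum_{k<N}\nu(k)\le-\ln M(N).$$
It remains to note that $\zeta_i(k)=h_i(k)\ge g(k)$ for $i=i_*(k)$.

*Statement 2.* Let $\Pi(t,k)=\prod_{l=t}^{k-1}(1-\Gamma(l))$. Since $c_i(l)\le\Gamma(l)$, a walker starting at instant $k$ makes no jump at the stages $k-1,\dots,t$ with probability at least $\Pi(t,k)$. In that case $\tau<t$ or $\tau=\infty$. Together with (8) and (4), this gives
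$$r_i(t,k)\ge\Pi(t,k)-h_i(k),\qquad g(k)\ge\Pi(t,k)g(t).\tag{17}$$

Put $k_0=0$, and let $k_m$ be the largest $k>k_{m-1}$ with $\Pi(k_{m-1}+1,k)\ge1/2$. It exists because $\sum_k\Gamma(k)=\infty$. By maximality, $\Pi(k_m,k_{m+1}+1)<1/2$. Hence, for $m\ge1$,
$$\sum_{l=k_m}^{k_{m+1}}\Gamma(l)g(l)\ge g(k_m)\sum_{l=k_m}^{k_{m+1}}\Gamma(l)\Pi(k_m,l)=g(k_m)\big[1-\Pi(k_m,k_{m+1}+1)\big]\ge\frac{g(k_m)}2 .$$
Each $l$ occurs in at most two of these sums, so $\sum_mg(k_m)<\infty$.

For large $m$ we have $g(k_m)\le1/4$. Applying (17) at a minimal entry of $h(k_m)$, we then get $p(k_{m-1}+1,k_m)\le4g(k_m)$. The finitely many earlier instants can be covered by singletons, whose prices $-\ln(1-g(k))$ are finite. Thus the sequence $C(k_m)$ is bounded, and Theorem 2 provides an unstable model.

The final assertions of the theorem follow by combining the two statements. $\blacksquare$

### 6.4 Proofs of Lemma 1 and Corollaries 1 and 2

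*Proof of Lemma 1.* Suppose that the stages $m,\dots,m+s$ form a $(\delta,\varepsilon,s)$-chain. By (4) and induction on $l$, we have $h_i(m+l+1)\ge\delta(\theta\varepsilon)^l$ for $i\in J_l$. So the hypothesis of (A) implies that $g(k)\ge\delta(\theta\varepsilon)^s$ infinitely often.

Conversely, let $g(k)\ge a>0$ for infinitely many $k$, and choose $s$ with $\theta^{s+1}\le a/2$. With $A(k)=\Lambda(k)W(k)$, the solution of (3) is
$$h(k)=\sum_{l=0}^{k-1}\theta^lA(k-1)\cdots A(k-l)\,\delta(k-l-1).$$
Without the factors $\theta^l$, this sum telescopes to $\mathbf 1-P(k)\mathbf 1\le\mathbf 1$. The terms with $l>s$ therefore contribute at most $a/2$ to each entry.

In the $i$th entry, the remaining terms expand into at most $(s+1)n^s$ products of numbers from $[0,1]$, one for each walk of length at most $s$ from $i$. If $g(k)\ge a$ and $k>s$, one of these products is at least $\varepsilon=a/(2(s+1)n^s)$, and so is each of its factors. As this holds for every $i$, the stages $k-1-s,\dots,k-1$ form an $(\varepsilon,\varepsilon,s)$-chain. $\blacksquare$

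*Proof of Corollary 1.* The $i$th row of $E(k)$ has deficiency $\sum_j\min\{w_{ij}(k),\eta\}$, which lies in $[\eta,n\eta]$. Also $\delta_i(k)\le1-\eta$, so $h_i(k+1)\le1-c_i(k)\le1-\eta^2$. By Theorem 3, all models obeying these bounds are stable if and only if $\sum_kg(k)=\infty$.

These models include all perturbations of size at most $\eta$, which proves sufficiency. If the series converges for every $\eta$, then by Lemma 2 the corresponding extremal model is unstable for every $\eta$. Its entries differ from the given ones by at most $n\eta$, so the given model is not robustly stable. $\blacksquare$

*Proof of Corollary 2.* Induction on $k$ in (3) and (4) gives $\delta\varepsilon^{s_i(k)}\le h_i(k)\le(n\varepsilon)^{s_i(k)}$, where $z^\infty=0$ for $z\in(0,1)$. Hence
$$\delta\varepsilon^{s(k)}\le g(k)\le(n\varepsilon)^{s(k)} .$$
We also have $\gamma(k)\ge1-n\varepsilon>0$, and $g(k)<1$ because $\delta<1$. By Theorem 3, stability holds for all $\delta,\varepsilon$ if and only if the series
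$$\sum_kz^{s(k)}=(1-z)\sum_{s\ge0}K_sz^s$$
diverges for every $z\in(0,1)$. By the Cauchy–Hadamard formula, this is equivalent to $\sup_{s\ge1}K_s^{1/s}=\infty$. $\blacksquare$

## 7. Conclusions

We have determined which lower bounds on the influence weights and on the attachments to prejudices guarantee stability of the time-varying FJ model. The criterion describes the logarithm of the worst-case decay up to a factor of order $n$. It leads to exact tests for robust stability and for stability guaranteed by a sequence of graphs. We have also found the exact worst-case convergence speed in the class $\mathbf{FJ}[\delta,\varepsilon,s]$.

Our necessity statements allow the unspecified weight to be placed on any arc. We leave open the corresponding criterion when upper bounds are also known, for instance when certain arcs are known to be absent.

## References

Abedinzadeh, M.H. and Akyol, E. (2025). Stability and robustness of time-varying opinion dynamics: a graph-theoretic approach. arXiv:2510.01580.

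Bolouki, S. and Malhamé, R.P. (2016). Consensus algorithms and the decomposition-separation theorem. *IEEE Trans. Autom. Control*, 61(9). arXiv:1303.6674.

DeGroot, M.H. (1974). Reaching a consensus. *J. Amer. Statist. Assoc.*, 69, 118–121.

Friedkin, N.E. and Johnsen, E.C. (1999). Social influence networks and opinion change. *Advances in Group Processes*, 16, 1–29.

Hajnal, J. (1958). Weak ergodicity in non-homogeneous Markov chains. *Proc. Cambridge Philos. Soc.*, 54, 233–246.

Hartfiel, D.J. (1998). *Markov Set-Chains*. Lecture Notes in Mathematics 1695. Springer.

Hendrickx, J.M. and Tsitsiklis, J.N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Autom. Control*, 58(1). arXiv:1102.2361.

Lorenz, J. (2007). Convergence of products of stochastic matrices with positive diagonals and the opinion dynamics background. arXiv:0708.3177.

Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Autom. Control*, 50(2), 169–182.

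Parsegov, S.E., Proskurnikov, A.V., Tempo, R., and Friedkin, N.E. (2017). Novel multidimensional models of opinion dynamics in social networks. *IEEE Trans. Autom. Control*, 62(5), 2270–2285.

Proskurnikov, A.V., Tempo, R., Cao, M., and Friedkin, N.E. (2017). Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900.

Safavi, S. and Khan, U.A. (2014). Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion. arXiv:1412.8018.

Touri, B. and Nedić, A. (2012). On backward product of stochastic matrices. *Automatica*, 48(8). arXiv:1102.0244.
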